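\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\OPT}{\mathrm{OPT}^{\mathrm{int}}}
\newcommand{\GEN}{\mathrm{OPT}^{\mathrm{gen}}}

\title{Minimum Integral and Forward Integral Cycle Bases\\ Are NP-Hard to Approximate Within Any Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cycle basis of a directed graph is integral if every cycle is an integer combination of its members, and forward if its members are directed cycles. Over a field, a minimum-weight cycle basis can be found greedily. The complexity of the integral problem, forward or not, is listed as open in the literature.

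We prove that both problems are NP-hard to approximate within any constant factor, even for unit weights and underlying graphs of maximum degree three. The hardness persists if any set of cycles that generates the cycle lattice is accepted as a solution.

The reduction is from set cover, and it uses the fact that an integral basis must be a basis modulo all primes at once. Its main ingredient is a family of sparse integer matrices of arbitrarily large girth whose cokernels are $p$-groups of linear rank. We obtain these for infinitely many primes $p$ from known results on Hilbert modular surfaces.
\end{abstract}

\noindent\emph{Keywords:} cycle bases, integral cycle bases, forward cycle bases, hardness of approximation, torsion, girth

\section{Introduction}

The integer circulations of a digraph form a lattice, and an integral cycle basis is a basis of this lattice that consists of cycles. Liebchen and Peeters \cite{LP} showed that such bases yield valid cycle-based formulations of the periodic event scheduling problem. A basis of small weight leaves few values for the integer variables of the formulation, which leads to the \emph{minimum integral cycle basis problem}.

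Much is known about the neighbouring problems. Minimum cycle bases over $\F_2$ and $\mathbb Q$ can be computed in polynomial time \cite{Horton,Survey}, and so can minimum forward cycle bases \cite{GLS}. For the smaller class of weakly fundamental bases the problem is APX-hard \cite{Rizzi}, also in the forward case \cite{RL}. For integral bases, an $O(\log n)$-approximation on $n$-vertex graphs follows from \cite{Rizzi}, but the complexity is left open in \cite{Survey,BLM,RL}. Riccardi and Lindner \cite{RL} recently studied the graphs on which the greedy algorithm returns an integral basis for all weights. They suggested that the obstructions to this property could serve as gadgets in a reduction.

We show that, unless $\mathrm P=\mathrm{NP}$, there is no constant-factor approximation algorithm for minimum integral cycle bases (Theorem~\ref{thm:main}) or for minimum forward integral cycle bases (Corollary~\ref{cor:forward}). This settles the two unknown entries of \cite[Table~1]{RL}.

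The obstruction behind the proof is torsion. Suppose that, modulo the short cycles, the cycle lattice is a direct sum of $p$-groups for several primes $p$. One further cycle can then kill a generator for each prime simultaneously, and choosing few such cycles is a set cover problem. To obtain a large gap, the cycles that create the torsion must cost much less than those that remove it. Hence the torsion must have rank linear in the size of the gadget, and it must survive all cycles up to an arbitrarily prescribed length. Most of our work goes into constructing such gadgets.

We borrow several ideas. Cao \cite[Theorem~5.1]{Cao}, working on network coding, used the Riemann--Roch theorem on a surface to show that a code on a graph of large girth can be much larger than a count of its constraints predicts. His code has characteristic two and local rate one half. We need many characteristics and a local rate close to zero, so we apply his idea to Hilbert modular surfaces. Restricting tensor codewords to curves is a standard device in local decoding. The passage to set systems of large girth follows \cite{EH,FV}, and the gluing in Section~\ref{sec:graph} is Davis's construction for graph products of groups \cite{Davis}.

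Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:torsion} constructs the torsion gadgets as matrices. Section~\ref{sec:rado} shows how to combine generators of a lattice locally into a basis. Section~\ref{sec:cover} reduces set cover to a problem on matrices of large girth, and Section~\ref{sec:graph} turns these matrices into weighted digraphs. The main results are proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries and basic notions}\label{sec:prelim}

Digraphs may have parallel arcs. A \emph{cycle} repeats no vertex and may traverse arcs in either direction. We identify it with its $\{0,\pm1\}$ incidence vector. The \emph{cycle lattice} of $D$ is the group of integer circulations. Restriction to the chords of a spanning forest identifies it with $\Z^\mu$, where $\mu$ is the cycle rank. Given nonnegative arc weights $w$, the weight of a cycle is the total weight of its arcs, and the weight of a set of cycles is the sum of their weights.

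\begin{definition}[integral bases and generating sets]
An \emph{integral cycle basis} is a set of $\mu$ cycles that generates the cycle lattice. It is \emph{forward} if all its cycles are directed. We write $\OPT(D)$ for the minimum weight of an integral cycle basis, and $\GEN(D)$ for the minimum weight of any set of cycles that generates the cycle lattice.
\end{definition}

Clearly $\GEN(D)\le\OPT(D)$.

The \emph{girth} of a family of sets is the least number of sets on a cycle of its bipartite incidence graph. A \emph{row} over a finite set $X$ of \emph{variables} is a nonzero vector $r\in\{0,\pm1\}^X$. We write $x\in r$ if $r(x)\ne0$, we write $|r|$ for the size of the support, and we denote unit vectors by $\mathbf e_x$. For a set $\cR$ of rows we put
\[
\|\cR\|:=\sum_{r\in\cR}|r|^2 .
\]
The girth of $\cR$ is the girth of the family of supports, and its \emph{cokernel} is $\Z^X/\langle\cR\rangle$.

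We reduce from set cover with bounded degrees.

\begin{theorem}[Feige \cite{Feige}; see also \cite{Trevisan}]\label{thm:sc}
For every $R$ there is a $B$ such that the following problem is NP-hard. The input is an integer $\tau$ and a set system in which every set has between $1$ and $B$ elements and every element lies in between $1$ and $B$ sets. The task is to distinguish whether some cover has at most $\tau$ sets or every cover has at least $R\tau$ sets.
\end{theorem}

This is Feige's reduction from \textsc{Max 3SAT-5} with a constant number of repetitions and a partition system of constant size. These choices bound both the set sizes and the frequencies.

All our reductions are deterministic. For a fixed approximation factor, the auxiliary objects that we construct have constant size and are built into the reduction.

\section{Torsion in matrices of large girth}\label{sec:torsion}

In this section, $p\ge7$ is a prime with $p\equiv\pm2\pmod 5$. There are infinitely many such primes. They are inert in $L=\mathbb Q(\sqrt5)$, whose ring of integers we denote by $\cO$.

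\subsection{Codes from Hilbert modular surfaces}

Let $n\ge3$ be prime to $p$. Let $M_n$ be a connected component, over $\overline{\F}_p$, of the moduli space of principally polarized abelian surfaces with real multiplication by $\cO$ and full level-$n$ structure. Let $\overline M_n$ be a smooth projective toroidal compactification with boundary divisor $\Delta$. Let $\omega$ be the determinant of the Hodge bundle, written additively. We use the following known facts, and only in Lemma~\ref{lem:code}.

\begin{theorem}\label{thm:hilbert}
\begin{enumerate}
\item[(a)] \textup{\cite{Rapoport,Chai,vdG}} The class $\omega$ is nef, $\omega\cdot\Delta=0$, the canonical class is $2\omega-\Delta$, and $\chi(\cO_{\overline M_n})\ge1$.
\item[(b)] \textup{\cite{BG,Goren,Stamm}} The Hasse invariant is a section of $(p-1)\omega$. Its divisor $Z_n\subset M_n$ is reduced and equals the supersingular locus. The components of $Z_n$ are smooth rational curves on which $\omega$ has degree $p-1$. The singular points of $Z_n$ are the superspecial points, and exactly two components cross at each. Every component has an isomorphism to $\PP^1$ that maps its superspecial points onto $\PP^1(\F_{p^2})$.
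\item[(c)] \textup{\cite{Stamm,KR}} Every connected component of the dual graph of $Z_n$ is a quotient of the Bruhat--Tits tree of $\mathrm{SL}_2(L_p)$ by a group $\Gamma$. This group consists of elements of reduced norm one, congruent to $1$ modulo $n$, in an $\cO[1/p]$-order of a totally definite quaternion algebra over $L$ that is split at $p$.
\end{enumerate}
\end{theorem}

The inequality in (a) holds because $\chi(\cO_{\overline M_n})$ is the same as in characteristic zero, where the irregularity vanishes.

Put $\F:=\F_{p^8}$ and $a:=4(p-1)$. Fix homogeneous coordinates for each point of $\PP^1(\F_{p^2})$.

\begin{lemma}[Base code]\label{lem:code}
For every $g$ there are a $(p^2+1)$-regular simple graph $H=(V,E)$ of girth greater than $g$, bijections $\iota_v$ from $\PP^1(\F_{p^2})$ to the edges at $v$, and scalars $c_{v,t}\in\F^\times$ with the following property. Let $\cC$ be the space of all $f\in\F^E$ such that, for every $v\in V$, some binary form $\Phi_v$ of degree $a$ over $\F$ satisfies
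\[
f(\iota_v(t))=c_{v,t}\,\Phi_v(t)\qquad\text{for all }t\in\PP^1(\F_{p^2}).
\]
Then $\dim\cC\ge|V|$.
\end{lemma}

\begin{proof}
Let $n$ be a large power of $3$, and let $H$ be the dual graph of $Z_n$. Its vertices are the components of $Z_n$, and its edges are the superspecial points.

For the girth we argue as in \cite{LPS}. Suppose that $\gamma\in\Gamma\setminus\{1\}$ moves some vertex of the tree by distance at most $g$. Then $\beta:=\mathrm{Nrd}(\gamma-1)=2-\mathrm{Trd}(\gamma)$ satisfies $p^g\beta\in n^2\cO$, and both real conjugates of $\beta$ lie in $(0,4]$. Taking norms gives $n^4\le16p^{2g}$. So for large $n$ there is no such $\gamma$, and $H$ has girth greater than $g$.

By (b), $(p-1)\omega^2=\omega\cdot Z_n=(p-1)|V|$, so $\omega^2=|V|$. Since $\omega$ is nef, a class whose intersection with $\omega$ is negative has no nonzero section. In particular $h^2(4\omega)=h^0(-2\omega-\Delta)=0$, and Riemann--Roch gives
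\[
h^0(4\omega)\ \ge\ \chi(\cO_{\overline M_n})+\tfrac12\,(4\omega)\cdot(2\omega+\Delta)\ \ge\ |V|.
\]
On each component of $Z_n$, a section of $4\omega$ is a binary form of degree $a<p^2+1$. If the section vanishes at all superspecial points, then it vanishes on $Z_n$. Dividing by the Hasse invariant gives a section of $(5-p)\omega$, which is zero. Hence evaluation at the superspecial points is injective.

It remains to descend to $\F$. A superspecial surface is the square of an elliptic curve over $\F_{p^2}$ with Frobenius $-p$. Its endomorphisms, polarizations and $3$-torsion points are therefore defined over $\F_{p^4}$. So the singular points of $Z_3$ are rational over $\F_{p^4}$, and the two components through each are defined over $\F$. At level $3$, choose over $\F$ the isomorphisms in (b), identifications of $4\omega$ with $\cO_{\PP^1}(a)$ on the components, and trivializations of $4\omega$ at the singular points. The map $M_n\to M_3$ is finite \'etale, so it maps each component of $Z_n$ isomorphically to one of $Z_3$. Pulling back our choices defines $\iota_v$ and $c_{v,t}\in\F^\times$. The conditions defining $\cC$ are linear equations over $\F$, and we have found $|V|$ independent solutions over $\overline{\F}_p$.
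\end{proof}

\subsection{Many parity checks without short cycles}

Let $\cC'\subseteq\F_p^\Omega$ be a subspace. A \emph{check with centre $z$} is a set $\sigma\subseteq\Omega$ containing $z$ such that $f(z)=\sum_{z'\in\sigma\setminus\{z\}}f(z')$ for all $f\in\cC'$.

\begin{lemma}[Checks of large girth]\label{lem:checks}
If $p$ is sufficiently large, then for every $g$ there are a nonempty finite set $\Omega$, a subspace $\cC'\subseteq\F_p^\Omega$ of dimension at least $2^{1-p^2}|\Omega|$, and a family of checks of girth greater than $g$ that has $2p^4$ checks with centre $z$ for every $z\in\Omega$. All these checks have size $k+1$, where $1\le k\le p^2$.
\end{lemma}

\begin{proof}
Take $H$ and $\cC$ from Lemma~\ref{lem:code} with girth greater than $g+2$. Put $m:=\lfloor p/4\rfloor$ and $k:=ma+1\le p^2$, and fix distinct points $t_0,\dots,t_k\in\PP^1(\F_{p^2})$. We view $\cC^{\otimes m}$ as a space of functions on $E^m$. Let $\Omega:=E^m\times\F^\times$, and let $\cC'$ consist of the functions
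\[
(x,c)\mapsto\mathrm{Tr}_{\F/\F_p}(c\,f(x)),\qquad f\in\cC^{\otimes m}.
\]
Then $\dim\cC'\ge|V|^m$ and $|\Omega|\le p^{2m+8}|V|^m$, which gives the bound on the dimension.

A \emph{curve through} $x\in E^m$ is a choice, for each $i\le m$, of an end $v_i$ of the edge $x_i$ and of $\varphi_i\in\mathrm{PGL}_2(\F_{p^2})$ with $\iota_{v_i}(\varphi_i(t_0))=x_i$. Its points are
\[
x^j:=\bigl(\iota_{v_i}(\varphi_i(t_j))\bigr)_{i\le m},\qquad 0\le j\le k.
\]
Up to nonzero scalars that do not depend on $f$, the values $f(x^j)$ are the values at the $k+1$ points $t_j$ of a binary form of degree $ma=k-1$. By interpolation there are $\lambda_1,\dots,\lambda_k\in\F^\times$, depending only on the curve, such that $f(x)=\sum_{j\ge1}\lambda_jf(x^j)$ for all $f\in\cC^{\otimes m}$. With $\lambda_0:=1$, the set $\{(x^j,c\lambda_j):0\le j\le k\}$ is thus a check with centre $(x,c)$.

Give every $(x,c)\in\Omega$ exactly $2p^4$ \emph{slots}. Fill each slot independently with the check of a uniformly random curve through $x$. For $z\ne z'$, let $W(z,z')$ be the expected number of checks containing both, and put $W(z,z):=0$. Let $P$ be the transition matrix of the simple random walk on the line graph of $H$. Since $\mathrm{PGL}_2(\F_{p^2})$ is $2$-transitive, for $j\ne j'$ we have
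\[
\sum_{x\in E^m}\Pr[x^j=y,\ x^{j'}=y']=\prod_{i\le m}P(y_i,y_i').
\]
Consequently $\sum_{c'}W((y,c),(y',c'))=2p^4k(k+1)\prod_iP(y_i,y'_i)$ for every $c$, and so
\begin{equation}\label{eq:W}
W^\ell((y,c),(y',c'))\le\bigl(2p^4k(k+1)\bigr)^\ell\prod_{i\le m}P^\ell(y_i,y_i').
\end{equation}

If two distinct positions $(y,c)$ and $(y',c')$ lie in a common check, then $y_i$ and $y'_i$ are adjacent edges for every $i$. For $\ell\le g$, the girth of $H$ allows us to compute $P^\ell(y_i,y_i')$ in the $(p^2+1)$-regular tree. This tree has spectral radius $2p$, so the walk on its line graph has operator norm $(p^2-1+2p)/(2p^2)\le2/3$. Hence $P^\ell(y_i,y'_i)\le(2/3)^\ell$.

For each set of $\ell$ slots with $2\le\ell\le g$, consider the event that their checks are exactly the sets on some cycle of the incidence graph. Fix one slot. Its check contains $k(k+1)$ ordered pairs of distinct positions. By \eqref{eq:W}, the events on $\ell$ slots that involve the fixed slot have total probability at most $\theta^{\ell-1}$, where
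\[
\theta:=2p^4k^2(k+1)^2(2/3)^m .
\]
For large $p$, independently of $g$, we have $\theta\le1/10$ and hence $\sum_{\ell\ge2}2^\ell\theta^{\ell-1}\le1/2$.

Give an event $A$ on $\ell$ slots the weight $x_A:=2^\ell\Pr[A]$. The weights at any one slot sum to at most $1/2$. So the product of $1-x_{A'}$ over all events $A'$ sharing a slot with $A$ is at least $2^{-\ell}$. By the Lov\'asz local lemma \cite[Lemma~5.1.1]{AS}, some choice avoids all events.
\end{proof}

\subsection{Removing all other primes}

\begin{proposition}[Torsion gadgets]\label{prop:gadget}
For every sufficiently large prime $p\equiv\pm2\pmod5$ there is a constant $c_p$ with the following property. For every $g$ there is a set $\cR$ of rows of girth greater than $g$ whose cokernel $M$ is a nontrivial finite $p$-group with
\[
\|\cR\|\le c_p\dim_{\F_p}(M/pM).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:checks} with $2g$ in place of $g$, and use $\Omega$ as the set of variables. For a check $\sigma$ with centre $z$, let $\rho_\sigma$ be the indicator vector of $\sigma\setminus\{z\}$. Any $p$ checks $\sigma_1,\dots,\sigma_p$ with centre $z$ meet pairwise only in $z$. They give $p+1$ \emph{candidate} rows
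\[
\mathbf e_z-\rho_{\sigma_1},\quad\dots,\quad\mathbf e_z-\rho_{\sigma_p},\qquad\rho_{\sigma_1}+\dots+\rho_{\sigma_p}.
\]
Each candidate has at most $p^3$ nonzero entries and is orthogonal to $\cC'$ modulo $p$. Their sum is $p\,\mathbf e_z$.

We select rows in rounds $j=0,\dots,p^2-1$, starting with $\Omega_0:=\Omega$. During round $j$, let $\Lambda$ denote the projection to $\Z^{\Omega_j}$ of the lattice generated by the rows selected so far. For each $z\in\Omega_j$ in turn, repeat the following step until $p\,\mathbf e_z\in\Lambda$, but at most $2p$ times: take $p$ unused checks with centre $z$, and select a candidate whose projection is not in $\Lambda$. Such a candidate exists because the candidates sum to $p\,\mathbf e_z$. Let $\Omega_{j+1}$ be the set of $z\in\Omega_j$ with $p\,\mathbf e_z\notin\Lambda$ at the end of the round. In total we use at most $2p^4$ checks with any given centre.

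We claim that $|\Omega_{j+1}|\le|\Omega_j|/2$. The projections of the rows selected in round $j$ have Euclidean norm at most $p^2$, and they generate a strictly increasing chain of lattices in $\Z^{\Omega_j}$. At most $|\Omega_j|$ steps raise the rank, and each of them multiplies the covolume by at most $p^2$. Every other step at least halves the covolume, which is never less than $1$. So there are at most $(1+2\log_2p)|\Omega_j|\le p|\Omega_j|$ steps. Each element of $\Omega_{j+1}$ accounts for $2p$ of them, which proves the claim.

Finally, add the rows $\mathbf e_z$ for $z\in\Omega_{p^2}$, and call the resulting set $\cR$. If $z\in\Omega_j\setminus\Omega_{j+1}$, then in $M$ the element $p\,\mathbf e_z$ is a combination of the $\mathbf e_{z'}$ with $z'\notin\Omega_j$. By induction on $j$, every $\mathbf e_z$ has $p$-power order, so $M$ is a finite $p$-group. Every word of $\cC'$ that vanishes on $\Omega_{p^2}$ defines a homomorphism $M\to\F_p$. Therefore
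\[
\dim(M/pM)\ge\dim\cC'-|\Omega_{p^2}|\ge2^{-p^2}|\Omega|,
\qquad\text{while}\qquad
\|\cR\|\le3p^9|\Omega|.
\]

No check is used for two rows. A passage through a row in the incidence graph of $\cR$ can be replaced by a passage through one check, or through two checks and their common centre. A cycle with $\ell$ rows thus gives a closed trail with at most $2\ell$ checks. Hence $\ell>g$.
\end{proof}

We call such a set of rows a \emph{$p$-gadget}. In each gadget we fix a set of variables, the \emph{terminals}, whose images form a basis of $M/pM$. Since $M$ is a finite $p$-group, the terminals generate $M$.

\section{From generating sets to bases}\label{sec:rado}

The rows of a gadget are linearly dependent, and a generating set of a lattice need not contain a basis. We show that a basis can always be obtained by combining rows that share a variable. The claim inside the next proof is a special case of known results on coprime values of polynomials \cite{BD}.

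\begin{lemma}[Multilinear forms]\label{lem:multi}
Let $f$ be an integer polynomial with coprime coefficients whose indeterminates are partitioned into one or more groups. If $f$ is homogeneous of degree one in each group, then $f$ takes the value $1$ at an integer point.
\end{lemma}

\begin{proof}
We first prove a claim. Suppose that $f_1,\dots,f_s\in\Z[z_1,\dots,z_n]$ have degree at most one in each indeterminate and no common factor other than $\pm1$. Then the integer points at which their values are coprime are Zariski dense.

This is clear for $n=0$. For $n>0$, write $f_j=a_j+b_jz_n$. If all $b_j$ vanish, we apply induction directly. Otherwise some $\delta=a_ib_j-a_jb_i$ is nonzero, since else the $f_j$ would have a common factor of degree one in $z_n$ by Gauss's lemma. The polynomials $a_j,b_j$ have no common factor. By induction, there is a dense set of points of $\Z^{n-1}$ at which their values are coprime and $\delta\ne0$. At such a point, a prime dividing all $f_j$ divides $\delta$, and each prime excludes at most one residue class for $z_n$. The Chinese remainder theorem leaves infinitely many values of $z_n$, and the claim follows.

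The irreducible factors of $f$ are nonconstant, involve disjoint sets of groups, and are homogeneous of degree one in these groups. We may therefore assume that $f$ is irreducible. Write $f=\sum_jz_jf_j$, where the $z_j$ form one group. The $f_j$ have no common factor, so they take coprime values at some integer point. B\'ezout's identity provides the $z_j$.
\end{proof}

\begin{proposition}[Local combinations]\label{prop:rado}
If a set $\cR$ of rows generates $\Z^X$, then there are integers $\lambda_{x,r}$, for $x\in r\in\cR$, such that the vectors $\sum_{r\ni x}\lambda_{x,r}\,r$, $x\in X$, form a basis of $\Z^X$.
\end{proposition}

\begin{proof}
The determinant of these vectors is a polynomial in the $\lambda_{x,r}$. For each $x$, it is homogeneous of degree one in $(\lambda_{x,r})_r$. Let $p$ be any prime. Some $|X|$ rows have nonzero determinant modulo $p$, and a nonzero term of this determinant matches every $x$ with a row containing it. So the polynomial is nonzero modulo $p$. Its coefficients are thus coprime, and Lemma~\ref{lem:multi} applies.
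\end{proof}

\section{A hard problem on matrices of large girth}\label{sec:cover}

\begin{definition}[systems and pins]\label{def:system}
A \emph{system} $(X,\cR,Y)$ consists of a set $\cR$ of rows over $X$, with every variable in some row, and a subset $Y\subseteq X$. The vectors $\mathbf e_y$ with $y\in Y$ are its \emph{pins}. The system is
\begin{enumerate}
\item \emph{$(\tau,b)$-solvable} if there are a set $\mathcal P$ of at most $\tau$ pins and integers $\lambda_{x,r}\in[-b,b]$, for $x\in r\in\cR\cup\mathcal P$, such that the vectors $\sum_{r\ni x}\lambda_{x,r}\,r$, $x\in X$, form a basis of $\Z^X$;
\item \emph{$(T,q)$-resistant} if the following holds in the disjoint union of $m$ copies of the system, for every $m\ge1$: whenever all rows, $h$ pins and $h'$ arbitrary integer vectors together generate $(\Z^X)^m$, we have $h+qh'\ge Tm$.
\end{enumerate}
\end{definition}

\begin{lemma}[Template]\label{lem:template}
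For every $B$ there is an $s$ such that for every $g$ there are an integer $n$ and disjoint families $\cT_1,\dots,\cT_{B^2}$ of $B$-tuples of distinct points of $[n]$ with the following properties. The union $\cT$ of the families has girth greater than $g$, and every point lies in at most $s$ of its tuples. Moreover, every $\cT_c$ meets every product $U_1\times\dots\times U_B$ of sets $U_i\subseteq[n]$ with $|U_i|\ge n/2$.
\end{lemma}

\begin{proof}
Put $A:=8B2^B$ and $s:=B^6A^2$, and let $n$ be large. Draw $An$ independent uniform tuples for each family. By Chernoff's bound, a given product contains fewer than $4Bn$ tuples of a given family with probability at most $e^{-Bn}$. There are at most $2^{Bn}$ products, so with probability $1-o(1)$ this never happens.

Delete the tuples that have a repeated entry or lie on a cycle with at most $\max(g,2)$ tuples. Their expected number is $O(1)$, where we assume without loss of generality that $B\ge2$. Also delete every tuple that meets at least $s$ others. A tuple meets at most $B^4A$ others in expectation, so on average at most $B^6A^2n/s=n$ tuples are deleted for this reason. With probability at least $1/2$ we delete at most $3n$ tuples in total, and then every product retains a tuple of every family.
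\end{proof}

In the next statement it is essential that $C$ and $q$ do not depend on $g$.

\begin{proposition}[Gap for systems]\label{prop:gap}
For every $R$ there are integers $C,q\ge1$ such that for every $g$ there is a $b$ for which the following problem is NP-hard. The input is an integer $\tau\ge1$ and a system $(X,\cR,Y)$ in which $\cR$ has girth greater than $g$, every variable lies in at most $b$ rows, and $\|\cR\|\le C\tau$. The task is to distinguish whether the system is $(\tau,b)$-solvable or $(R\tau,q)$-resistant.
\end{proposition}

\begin{proof}
Take $B$ from Theorem~\ref{thm:sc} for the factor $2R$, and take $s$ from Lemma~\ref{lem:template}. Fix $q:=Bs$ primes to which Proposition~\ref{prop:gadget} applies. These choices do not depend on $g$.

\emph{Construction.} Given $g$, take the template $\cT$. Assign one of the $q$ primes, $p(t)$, to each $t\in\cT$ so that intersecting tuples receive different primes. Choose a $p(t)$-gadget of girth greater than $g$, and let $Z_t$ be a cyclic group whose order is the number of its terminals. The free product of the groups $Z_t$ is residually finite. Let $J$ be a finite quotient of it in which no nonempty reduced word with at most $g$ syllables is trivial.

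Consider a set cover instance with parameter $\tau_0$. We may assume that it has at most $B\tau_0$ elements, and hence at most $B^2\tau_0$ sets. Give each element $u$ a colour $c(u)\in[B^2]$ so that elements of a common set have different colours. Let $S_1(u),S_2(u),\dots$ be the sets containing $u$. The system has two parts.
\begin{itemize}
\item For each element $u$, each $t\in\cT_{c(u)}$ and each left coset of $Z_t$ in $J$, take a new copy of the gadget of $t$. Name its terminals $x_{u,t,\eta}$, where $\eta$ runs through the coset.
\item For each set $S$, each $j\in[n]$ and each $\eta\in J$, take a new variable $y_{S,j,\eta}\in Y$ and the \emph{sum row}
\[
y_{S,j,\eta}-\sum x_{u,t,\eta}.
\]
The sum runs over all $u$ and $t\in\cT_{c(u)}$ such that $S=S_i(u)$ and $j=t_i$ for some $i$.
\end{itemize}
Here variables stand for their unit vectors. Put $\tau:=\tau_0n|J|$. We record two facts.
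\begin{itemize}
\item[(i)] The terminals in a sum row have pairwise different tuples, all containing $j$. So there are at most $s$ of them, and they have pairwise different primes.
\item[(ii)] The sum rows containing a given terminal have pairwise different points $j$.
\end{itemize}
There are at most $Bs\tau$ terminals and at most $B^2\tau$ sum rows. Hence $\|\cR\|\le C\tau$ for an integer $C\ge Bs\max_pc_p+B^2(s+1)^2$. The number of rows containing any one variable is bounded by a constant.

\emph{Girth.} Suppose that the incidence graph has a cycle with at most $g$ rows. It does not lie in one gadget, so it alternates between sum rows and passages through gadgets. Call a passage \emph{trivial} if it consists of a single terminal. Map each sum row to its point $j$ and each passage to its tuple $t$. We obtain a closed walk in the incidence graph of $\cT$. By (i) and (ii), it can backtrack only at nontrivial passages. Since $\cT$ has girth greater than $g$, there are at least two nontrivial passages, and consecutive ones have different tuples. A nontrivial passage with tuple $t$ multiplies $\eta$ on the right by an element of $Z_t\setminus\{1\}$, and nothing else changes $\eta$. Thus a nonempty reduced word with at most $g$ syllables is trivial in $J$, a contradiction.

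\emph{Small covers.} Let $S^1,S^2,\dots$ be a cover with at most $\tau_0$ sets, and let $\mathcal P$ consist of all pins $y_{S^i,j,\eta}$. We partition the variables into an ordered sequence of blocks. Block $i$ contains the variables $y_{S^i,j,\eta}$ and the gadgets of all elements first covered by $S^i$. To it we assign the rows of these gadgets and the sum rows and pins of $S^i$. Each remaining variable of $Y$ then forms a block of its own, to which we assign its sum row.

The rows of a block involve only that block and earlier ones. We claim that their restrictions to the block generate its lattice. For the singleton blocks this is clear. In block $i$, a pin and its sum row kill a sum of terminals. By (i), these terminals have pairwise coprime orders modulo the gadget rows, so each of them is killed. Every terminal of the block occurs in such a sum, and the terminals generate the cokernels of the gadgets. This proves the claim.

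Apply Proposition~\ref{prop:rado} to every block. The resulting matrix is block triangular with unimodular diagonal blocks. The blocks have bounded size, so only finitely many different ones occur, and the coefficients can be bounded by a constant $b$. The system is therefore $(\tau,b)$-solvable.

\emph{Large covers.} Suppose that every cover has at least $2R\tau_0$ sets. Consider $m$ copies of the system, with $h$ pins and $h'$ further vectors as in Definition~\ref{def:system}. Say that a pin \emph{covers} the terminals in its sum row. Let $p$ be one of the $q$ primes. Modulo $p$, the cokernel of the rows is a vector space with the terminals of prime $p$ as a basis. By (i), each pin equals either the unique terminal of prime $p$ that it covers, or zero. So at most $h'$ terminals of prime $p$ are uncovered. Adding one pin for each uncovered terminal, we cover all terminals with at most $h+qh'$ pins.

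Fix a copy of the system and an element $\eta\in J$. Call a set $S$ \emph{heavy} if more than $n/2$ of the pins $y_{S,j,\eta}$ are used. If an element $u$ lay in no heavy set, then Lemma~\ref{lem:template} would give a tuple $t\in\cT_{c(u)}$ with $x_{u,t,\eta}$ uncovered. Hence the heavy sets form a cover, and
\[
h+qh'\ \ge\ m\,|J|\cdot\frac n2\cdot2R\tau_0\ =\ R\tau m.\qedhere
\]
\end{proof}

\section{From matrices to digraphs}\label{sec:graph}

Fix positive integers $b$ and $\kappa\le K$, which we treat as constants. Let $(X,\cR,Y)$ be a system of girth greater than $4K$ in which every variable lies in at most $b$ rows. We construct a digraph that represents several copies of the system. In it, a row will be cheap, a pin will cost about $\kappa$, and any other way of producing a generator will cost at least $K$.

\subsection{Polygons and sheets}

Start with one arc of weight $1$ for each variable, all vertex-disjoint. For each $r\in\cR$, join the arcs of its variables by $|r|$ new arcs of weight $1$ into a cycle that traverses each $x\in r$ in the direction $r(x)$. For each pin $\mathbf e_y$, close the arc $y$ to a cycle by a new path of five arcs of weight $\kappa$. We call these cycles \emph{polygons}, the new arcs \emph{connectors}, and the resulting digraph $D_0$. Every connector lies on exactly one polygon. There are at most $6\|\cR\|$ connectors, and $D_0$ has maximum degree at most $b+2$.

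The connectors form long cycles, which a basis must also generate. To make this cheap, we let many copies of $D_0$ share each connector. Define
\[
G:=\bigl\langle\,a_e\ (e\text{ a connector})\ \bigm|\ a_e^{3K}=1,\ \ a_ea_{e'}=a_{e'}a_e\text{ if $e,e'$ share an end}\,\bigr\rangle .
\]
Killing all generators outside a given set is a retraction onto the subgroup that this set generates. So this subgroup is presented by the relations among its own generators. It is a graph product of finite groups and hence residually finite \cite{Green}. Put $A_e:=\langle a_e\rangle$ for a connector and $A_e:=\{1\}$ for a variable arc. For a vertex $v$, let $A_v$ be the finite group generated by the $A_e$ with $e$ incident to $v$.

A homomorphism $\psi\colon G\to I$ defines a digraph $D(\psi)$. Its vertices are the pairs $(v,i\psi(A_v))$ and its arcs are the pairs $(e,i\psi(A_e))$, for $i\in I$. If $e=(u,v)$, then the arc $(e,i\psi(A_e))$ goes from $(u,i\psi(A_u))$ to $(v,i\psi(A_v))$ and has the weight of $e$. Each $i\in I$ gives a copy of $D_0$ in $D(\psi)$, called a \emph{sheet}. Different sheets share no variable arc.

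\begin{lemma}[Finitely many sheets]\label{lem:quotient}
In polynomial time we can find a finite group $I$ of constant order and a homomorphism $\psi\colon G\to I$ with the following property. If $\ell\le K$, the vertices $v_1,\dots,v_\ell$ form a walk in $D_0$, and $\alpha_j\in A_{v_j}$, then $\psi(\alpha_1\cdots\alpha_\ell)=1$ implies $\alpha_1\cdots\alpha_\ell=1$.
\end{lemma}

\begin{proof}
For a vertex $v$, let $G_v$ be generated by the connectors that have an end within $K$ steps of $v$. The products in question with $v_1=v$ are words of bounded length in $G_v$. Only finitely many presentations occur for $G_v$. By residual finiteness, there are a fixed finite group $I_0$ and homomorphisms $\psi_v\colon G_v\to I_0$ that kill no nontrivial element of that length.

Colour the vertices with a bounded number of colours so that vertices of equal colour are more than $2K+2$ steps apart. For each colour, apply $\psi_v$ to the generators of $G_v$ for all $v$ of this colour, and kill all other generators. This respects the relations of $G$, because connectors belonging to different such $v$ share no end. Let $\psi$ be the product of these homomorphisms over all colours.
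\end{proof}

Fix such a $\psi$ and put $m:=|I|$. Since $\psi$ is injective on each $A_v$, every connector has exactly $m/(3K)$ copies in $D(\psi)$.

\begin{lemma}[Short cycles]\label{lem:short}
Every cycle $C$ of $D(\psi)$ with $w(C)<K$ is an integer combination of polygons of the sheets in which at most $w(C)/\kappa$ different pin polygons occur.
\end{lemma}

\begin{proof}
The cycle $C$ lies over a closed walk $v_0e_1v_1\dots e_\ell v_\ell$ of $D_0$ with $\ell<K$. Choose a sheet $i_j$ containing its $j$-th arc, and put $i_{\ell+1}:=i_1$. Then $i_{j+1}=i_j\psi(\alpha_j)$ with $\alpha_j\in A_{v_j}$, and Lemma~\ref{lem:quotient} gives $\alpha_1\cdots\alpha_\ell=1$. So $C$ is the image, under $\gamma\mapsto i_1\psi(\gamma)$, of a closed walk $\widetilde C$ of $D(\mathrm{id}_G)$ whose $j$-th arc lies in the sheet $\gamma_j:=\alpha_1\cdots\alpha_{j-1}$. It suffices to prove the statement for $\widetilde C$.

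Let $N\subseteq D_0$ be the union of the polygons that contain some $v_j$. These polygons and their variables form a connected incidence graph of radius at most $2K+2$, which is a tree by the girth assumption. So $N$ can be built by adding polygons one at a time, each meeting the earlier ones in a single arc. Hence its polygons generate its cycle lattice.

Choose paths $P_v$ in $N$ from a fixed vertex to each vertex $v$. A superscript $\gamma$ denotes the copy in the sheet $\gamma$, and $\equiv$ denotes equality modulo integer combinations of polygons. Every arc $e=(u,v)$ of $N$ satisfies $e^\gamma\equiv P_v^\gamma-P_u^\gamma$. Therefore
\begin{equation}\label{eq:telescope}
\widetilde C\equiv\sum_{j=1}^{\ell}\bigl(P_{v_j}^{\gamma_j}-P_{v_j}^{\gamma_j\alpha_j}\bigr).
\end{equation}
If $e=(u,v)$ is a connector of $N$, then $e^\gamma=e^{\gamma a_e}$, and so
\[
P_u^\gamma-P_u^{\gamma a_e}\equiv P_v^\gamma-P_v^{\gamma a_e}.
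\]
Consider the Cayley graph of the subgroup generated by the connectors of $N$, and label its arc from $\gamma$ to $\gamma a_e$ by this common class. The right-hand side of \eqref{eq:telescope} is the signed sum of the labels along a closed walk. Each defining relator involves only connectors at a single vertex $v$, and using $P_v$ throughout shows that the labels along it sum to zero. So the labels sum to zero along every closed walk, and $\widetilde C\equiv0$.

Write $\widetilde C$ as a finite integer combination of polygons. Fix a pin with connectors $f_1,\dots,f_5$, and let $U\subseteq G$ be the set of sheets in which its polygon has a nonzero coefficient. The arcs $f_1,f_3,f_5$ are pairwise disjoint, so $A_{f_1},A_{f_3},A_{f_5}$ generate their free product. Hence the incidence graph between $U$ and the left cosets of these three groups that meet $U$ is a forest. It has $3|U|$ edges, so it contains at least $2|U|$ cosets. It follows that at least $|U|$ of these cosets meet $U$ in exactly one element. Each such coset is an arc of weight $\kappa$ that lies on exactly one polygon of the combination, so it is traversed by $\widetilde C$. Summing over all pins proves the bound.
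\end{proof}

\subsection{The weighted digraph and its optimum}

We obtain the final digraph $D$ from $D(\psi)$ in two steps. First, add a \emph{hub} and join it to every vertex by an arc of weight $K$. Second, insert into each variable arc a complete graph with arcs of weight $0$, called its \emph{switchboard}. One vertex of the switchboard, the \emph{entry}, is the old tail of the variable arc. Another, the \emph{exit}, becomes its new tail. The remaining vertices are a \emph{centre} and the ends of $b'(b+1)$ pairwise disjoint \emph{spare arcs}, where $b':=b+1$.

The hub arcs and the stars at the centres form a spanning tree of $D$. Its chords are the variable arcs, the connectors, and the switchboard arcs that avoid the centres. We use them as coordinates on the cycle lattice.

\begin{lemma}[Lower bound]\label{lem:lower}
If the system is $(T,q)$-resistant and $K=q\kappa$, then $\GEN(D)\ge\kappa Tm$.
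\end{lemma}

\begin{proof}
Take a generating set of cycles. Their restrictions to the variable arcs generate $(\Z^X)^m$. Let $h'$ of the cycles have weight at least $K$, and let the others have total weight $W$. Each of the others avoids the hub, so it either lies in a switchboard or becomes a cycle of $D(\psi)$ when the switchboards are contracted. By Lemma~\ref{lem:short}, their restrictions lie in the lattice generated by all rows and by $h\le W/\kappa$ pins. The total weight is thus at least $W+Kh'\ge\kappa(h+qh')\ge\kappa Tm$.
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
If the system is $(\tau,b)$-solvable, then $\OPT(D)\le m(6\kappa\tau+8\|\cR\|)$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ and $\lambda_{x,r}$ be as in Definition~\ref{def:system}. We proceed in the same way in every sheet. For each pair with $\lambda_{x,r}\ne0$, reserve spare arcs $s_{x,r,0},\dots,s_{x,r,|\lambda_{x,r}|}$ in the switchboard of $x$. There are enough of them, because $x$ lies in at most $b'$ members of $\cR\cup\mathcal P$.

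Take the fundamental triangle of every connector and of every unreserved switchboard chord. These are unit vectors, so we may now ignore the corresponding coordinates. In the remaining coordinates, take cycles with the following vectors:
\begin{enumerate}
\item $r+s_{x,r,0}$, for each pair with $\lambda_{x,r}\ne0$;
\item $s_{x,r,j}-s_{x,r,0}$, for $1\le j\le|\lambda_{x,r}|$;
\item $\sum_{r\ni x}\operatorname{sign}(\lambda_{x,r})\sum_{j\ge1}s_{x,r,j}$, for each $x\in X$.
\end{enumerate}
A cycle of the first type follows the polygon of $r$. It crosses the switchboard of $x$ through $s_{x,r,0}$, and every other switchboard through its centre. The other two types lie in a single switchboard. Such cycles exist because disjoint arcs of a complete graph can be joined, with prescribed directions, into a cycle through the centre.

We have chosen as many cycles as there are chords. Modulo these cycles, every $s_{x,r,j}$ equals $-r$, and so $\sum_{r\ni x}\lambda_{x,r}r=0$ for every $x$. These vectors form a basis of $\Z^X$, so the quotient is trivial. The chosen cycles therefore form an integral cycle basis.

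The triangle of a connector has weight at most $3K$, and there are at most $6\|\cR\|m/(3K)$ connectors. In each sheet, a row $r\in\cR$ gives at most $|r|$ cycles of weight $2|r|$, and a pin of $\mathcal P$ gives at most one cycle of weight $5\kappa+1\le6\kappa$. All other cycles have weight zero.
\end{proof}

\section{Inapproximability of minimum integral cycle bases}\label{sec:main}

\begin{theorem}[Hardness within any constant factor]\label{thm:main}
Let $R\ge1$ be a constant. Given an integer $T$ and a digraph $D$ with unit weights whose underlying graph is simple and has maximum degree at most three, it is NP-hard to distinguish
\[
\OPT(D)\le T\qquad\text{from}\qquad\GEN(D)>RT.
\]
In particular, the minimum integral cycle basis problem is NP-hard to approximate within the factor $R$.
\end{theorem}

\begin{proof}
Take $C$ and $q$ from Proposition~\ref{prop:gap} for the factor $15R$. Put $\kappa:=8C$, $K:=q\kappa$ and $g:=4K$, and take the corresponding $b$. From an instance of Proposition~\ref{prop:gap}, construct in polynomial time the weighted digraph of Section~\ref{sec:graph}. Put $T_0:=7\kappa\tau m$. In the solvable case, Lemma~\ref{lem:upper} gives $\OPT\le T_0$. In the resistant case, Lemma~\ref{lem:lower} gives $\GEN\ge15R\kappa\tau m>2RT_0$.

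Next, replace every vertex by a path of weight-zero arcs with one vertex for each incident arc. The maximum degree is now at most three. Contracting the paths identifies the two cycle lattices. Every old cycle lifts to a cycle of the same weight, and every new cycle contracts to a sum of arc-disjoint old cycles. So $\OPT$ does not increase and $\GEN$ does not decrease.

Finally, let the digraph have $M$ arcs, and replace each arc $e$ by a path of $2M^2w(e)+2$ arcs of weight one. The weights $w(e)$ are bounded integers, so this takes polynomial time, and the underlying graph becomes simple. A basis has at most $M$ cycles, each with at most $M$ old arcs. In the solvable case the new optimum is thus at most $2M^2T_0+2M^2\le4M^2T_0=:T$. In the resistant case, $\GEN>2M^2\cdot2RT_0=RT$.
\end{proof}

For forward bases we use the lifting of Riccardi and Lindner \cite[Section~4]{RL}.

\begin{corollary}[Forward integral bases]\label{cor:forward}
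The minimum forward integral cycle basis problem is NP-hard to approximate within any constant factor. This holds even for unit weights and digraphs obtained from graphs of maximum degree at most three by replacing each edge with two opposite arcs.
\end{corollary}

\begin{proof}
Take an instance $D$ of Theorem~\ref{thm:main} and delete its bridges. Every remaining arc lies on a cycle of each basis, so $D$ has at most $\OPT(D)$ arcs. Let $D'$ arise by adding the reverse of every arc. Mapping each reverse arc to the negative of the original arc maps the cycle lattice of $D'$ onto that of $D$. The directed $2$-cycles form a basis of the kernel.

These $2$-cycles and the directed lifts of a minimum integral cycle basis of $D$ form a forward integral cycle basis of $D'$, of weight at most $3\,\OPT(D)$. Conversely, omitting the $2$-cycles from a forward integral cycle basis of $D'$ and mapping the rest to $D$ gives a generating set of cycles of no larger weight. So the forward optimum lies between $\GEN(D)$ and $3\,\OPT(D)$. Since $R$ is arbitrary, the claim follows.
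\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}

We showed that minimum integral cycle bases, forward or not, cannot be approximated within a constant factor unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:forward}). The lower bound concerns arbitrary generating sets of cycles. So the difficulty does not disappear if redundant cycles are admitted, as they may be in periodic scheduling.

The constants in our reduction grow very quickly with the approximation factor, and we have not determined the true threshold. In particular, it remains open whether the factor $O(\log n)$ can be improved. It would also be useful to have an elementary construction of the gadgets in Proposition~\ref{prop:gadget}. Finally, our instances are not confined to a proper minor-closed class. The problem is polynomial on the opt-in graphs of \cite{RL}, and it is natural to ask how well it can be approximated on larger minor-closed classes, such as the graphs of bounded genus.

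\end{document}
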